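# The Exponent of Minisum Sink Location in Uniform-Capacity Dynamic Tree Networks under the Orthogonal Vectors Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higashikawa, Golin and Katoh solved the minisum 1-sink location problem in dynamic path networks with uniform capacity in $O(n)$ time. They also gave a polynomial time algorithm for $k$ sinks, and asked for an extension to trees. We determine how far such an extension can go in the continuous model with uniform capacity, where each sink serves a subtree. We solve the problem in trees in $O(n^2)$ time for $k=1$ and in $O(n^k\log^3 n)$ time for $k\ge2$. For every fixed $k$, the exponent $\kappa=\max\{2,k\}$ cannot be lowered unless the $\kappa$-Orthogonal Vectors hypothesis fails. This holds even for trees of maximum degree three with polynomially bounded integer data. The problem in trees is also W[2]-hard with parameter $k$. Finally, the conditional quadratic bound holds already on a path, for one sink at a vertex, if the evacuees from both directions must share one entrance.

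## 1 Introduction

The time needed to reach an evacuation building depends on the distance and on the queues that form along the way. On a single road, the evacuees from the left never meet those from the right. Once the road branches, two crowds may merge, and their delay depends on where the building stands. This paper studies the computational price of such merging.

We use the *dynamic networks* of Ford and Fulkerson [9], in which vertices have supplies and edges have lengths and capacities. The *$k$-sink location problem* asks for $k$ sinks together with the region served by each. The *minimax* problem minimizes the time at which evacuation ends, and the *minisum* problem minimizes the sum of all arrival times.

For paths with $n$ vertices and uniform capacity, Higashikawa, Golin and Katoh [12] solved the minisum problem in $O(n)$ time for one sink and in $n^{2+o(1)}$ time for any number of sinks. They left trees as an open problem. Benkoczi et al. [4] obtained $O(kn\log^3n)$ time for paths, and again asked about more general networks. Higashikawa et al. [14] obtained $n^{1+o(1)}$ time for paths and all $k$.

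The neighbouring problems do extend well to trees. Without congestion, a 1-median can be found in $O(n)$ time [11] and a $k$-median in $O(kn^2)$ time [17]. With uniform capacity, the minimax problem takes $O(n\log n)$ time for one sink [13] and $O(\max\{k,\log n\}\,kn\log^3n)$ time for $k$ sinks [7]. The parameterized hardness result of Belmonte et al. [3] concerns the minimax problem in general graphs. We know of no published lower bound for the minisum problem in trees.

We show that the minisum problem behaves differently. Our results, all for uniform capacity, are as follows.

| Setting | Algorithm | Lower bound | Condition for the lower bound |
|---|---|---|---|
| Tree, one sink on a given path | $O(n\log n)$ | $\Omega(n\log n)$ | computing the optimal cost by an algebraic computation tree |
| Tree, one sink | $O(n^2)$ | $n^{2-o(1)}$ | 2-OV hypothesis |
| Path, one vertex sink with one entrance | $O(n^2)$ | $n^{2-o(1)}$ | 2-OV hypothesis |
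| Tree divided into $k$ subtrees, fixed $k\ge2$ | $O(n^k\log^3n)$ | $n^{k-o(1)}$ | $k$-OV hypothesis |

The last problem is also W[2]-hard with parameter $k$.

The $k$-Orthogonal Vectors ($k$-OV) hypothesis is stated in Section 2.1. We need only its weak, moderate-dimension form (see [10]). It was traditionally derived from the Strong Exponential Time Hypothesis [19]. That support is gone, since the Exponential Time Hypothesis has been disproved (see [16]), as have the 3SUM and APSP hypotheses [2]. We assume none of these, and we are not aware of a refutation of the $k$-OV hypothesis. The reductions themselves are unconditional.

Two ideas are borrowed. With uniform capacity, a branch of a tree behaves like a single queue; this underlies the minimax formulae of [13, 15]. Also, listing a family of vectors twice, so that every pair is aligned by some shift, is a device from lower bounds for sequence comparison [1, 6].

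## 2 Minisum 1-sink location problem

### 2.1 Preliminaries

**Model definition:** Let $T=(V,E)$ be a tree with $n$ vertices, positive edge lengths and positive supplies $w_v$. Supply is a fluid. At most $c$ of it can enter an edge per unit time, and it needs time $\tau$ per unit distance. Dividing supplies by $c$ and multiplying lengths by $\tau$, we assume $c=\tau=1$. We write $\mathrm{dist}(u,v)$ for distance and $W$ for the total supply.

**Problem definition:** For a point $x$ of $T$, let $sum(x)$ be the least possible integral of the arrival times when all supply is sent to $x$. Supply located at $x$ arrives at time 0. The minisum 1-sink location problem is to minimize $sum(x)$.

For $k$ sinks, we delete $k-1$ edges, place one sink in each of the $k$ subtrees, and minimize the sum of their $k$ costs. The deleted edges play the role of the $(k-1)$-divider of [12], and the same partition model is used in [7].

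**Hypothesis:** Vectors in $\{0,1\}^m$ are *orthogonal* if in every coordinate at least one of them is 0. Given $N$ such vectors, $k$-OV asks whether some $k$ of them, with repetition allowed, are orthogonal. (The version with $k$ separate lists reduces to this one by adding $k$ coordinates.) For fixed $k\ge2$, the *$k$-OV hypothesis* states that there is no $\varepsilon>0$ for which $k$-OV can be solved in $N^{k-\varepsilon}m^{O(1)}$ time on a word RAM.

Our upper bounds count arithmetic operations and comparisons. For polynomially bounded integer data, they also hold on a word RAM.

### 2.2 Properties of the total cost

A *job* $(r,w)$ is an amount $w\ge0$ of work released at time $r$. For a finite multiset $J$ of jobs, consider a server that works at rate 1 whenever released work remains. The set $busy(J)$ of times at which it works does not depend on the order of service. Let $w(J)$ be the total work, and define

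$$\Phi(J)=\int_{busy(J)}t\,dt,\qquad \rho(J)=\sum_{(r,w)\in J}rw,\qquad \Psi(J)=\Phi(J)-\rho(J).$$

Thus $\Psi(J)$ is the total waiting time. Jobs with equal release times can be merged without changing these values. Giving a new job the lowest priority yields the *insertion rule*: adding $(r,w)$ to $J$ adds to $busy(J)$ the first $w$ units of idle time after $r$.

**Claim 1.**

(i) *$\Phi$ is nondecreasing in each release time, and $\Psi$ is unchanged by a common shift of all release times.*

(ii) *$\Psi(J\cup J')\ge\Psi(J)+\Psi(J')$, with equality if $busy(J)$ and $busy(J')$ do not overlap. Also,*
$$\tfrac12\sum_{(r,w)\in J}w^2\le\Psi(J)\le\tfrac12w(J)^2.$$

(iii) *If $r\le r'$, then*
$$\Psi(\{(r,w),(r',w')\})=\tfrac12(w^2+w'^2)+w'\max\{0,r+w-r'\}.$$

*Proof.* Shift invariance is clear. Monotonicity and (iii) follow from the insertion rule.

For (ii), insert the jobs of $J'$ one at a time, both into $J$ and into the empty set. The first busy set always contains the second, so each job is served no earlier in the first process. If the busy sets do not overlap, the two schedules together form a schedule of the union that never idles while work remains. Finally, inserting $(r,w)$ into $J$ raises $\Psi$ by at least $w^2/2$ and at most $w^2/2+w\cdot w(J)$. Summing over the insertions gives the last two bounds. ∎

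The *branches* of a point $x$ are the components of $T-x$. For a vertex set $C$, let $J_x(C)=\{(\mathrm{dist}(v,x),w_v)\mid v\in C\}$. Let $D(x)=\sum_v w_v\,\mathrm{dist}(v,x)$.

**Lemma 1.** *With $C$ ranging over the branches of $x$,*
$$sum(x)=\sum_C\Phi(J_x(C))=D(x)+\sum_C\Psi(J_x(C)).\tag{1}$$
*Moreover, some vertex minimizes $sum(x)$.*

We call the last two terms of (1) the *distance part* and the *waiting part*. On a path, (1) agrees with the formula of [12].

Our constructions use zero lengths and zero supplies. In such a *degenerate* network, we allow sinks only at vertices and define the cost by (1). The next lemma removes the zeros.

**Lemma 2.** *Consider a degenerate network with integer data. Let $Z$ be an integer bounding $n$, $W$ and the total length, and let $M=6Z^2$. Replace each length or supply $y$ by $My+1$. Then a solution with sinks at vertices and cost $K$ gets a cost in $[M^2K,\,M^2(K+1))$.*

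**Proof of Lemma 1:** Supply from a branch $C$ reaches $x$ at rate at most 1, and none from $v$ arrives before time $\mathrm{dist}(v,x)$. So the arrivals form a schedule of $J_x(C)$. By every moment, the server that never idles unnecessarily has completed at least as much work as any other schedule. Hence $C$ costs at least $\Phi(J_x(C))$.

Conversely, if that server handles a unit of $v$ at time $t$, let the unit leave $v$ at time $t-\mathrm{dist}(v,x)\ge0$ and travel without stopping. The flow into any edge of the branch is then a time shift of part of the branch's flow into $x$. Its rate is therefore at most 1. This proves (1).

As $x$ moves inside an edge, the waiting part is constant by Claim 1(i), and $D(x)$ is linear. So $sum(x)$ is at least its limit at one of the endpoints, say $u$. By Claim 1(ii), this limit is at least $sum(u)$. ∎

**Proof of Lemma 2:** Multiplying all data by $M$ multiplies the cost by $M^2$. Adding 1 to every length delays each job by at most $Z$. By Claim 1(i), this adds between 0 and $MZ^2$ to the cost. Adding 1 to every supply inserts at most $Z$ unit jobs, each served within $[0,4MZ]$. The total increase is at most $5MZ^2<M^2$. ∎

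It therefore suffices to construct degenerate networks with a gap of at least 1 between the optimal costs of yes-instances and no-instances.

### 2.3 Algorithms and time complexity

**Claim 2.** *For at most $n$ jobs, $\Phi$ and $\Psi$ can be maintained in $O(\log n)$ worst-case time per operation, where an operation inserts a job or undoes the latest remaining insertion.*

*Proof.* Store the idle intervals, up to a sufficiently late horizon, in a balanced search tree supporting split and join [18]. Each node stores the total length of the intervals below it and the integral of $t$ over them.

To insert $(r,w)$, split at $r$, and split again where $w$ further units of idle time have accumulated. Each split cuts at most one interval. Add the integral of the middle piece to $\Phi$, and join the outer pieces. This changes $O(\log n)$ memory cells, which we record for undoing. ∎

First suppose that the sink must lie on a given path $(u_1,\dots,u_s)$ of $T$. By the proof of Lemma 1, we need only consider its vertices. All values $D(u)$ can be computed in $O(n)$ time from the subtree supplies.

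Let $C_i$ be the branch of $u_i$ containing $u_{i-1}$. These sets grow with $i$, and $\Psi(J_{u_i}(C_i))=\Psi(J_{u_s}(C_i))$ by Claim 1(i). So at most $n$ insertions give all these values. The branches containing $u_{i+1}$ are symmetric. All remaining branches are pairwise disjoint and can be evaluated separately. The total time is $O(n\log n)$.

For an unrestricted sink, traverse $T$ while keeping the vertices sorted by distance from the current vertex $x$. Crossing an edge shifts the distances on each side by a constant, so one merge restores the order. Given the order, we distribute the vertices among the branches and evaluate (1) in $O(n)$ time.

**Theorem 1.** *The minisum 1-sink location problem in a dynamic tree network with uniform capacity can be solved in $O(n^2)$ time. If the sink must lie on a given path, it can be solved in $O(n\log n)$ time.*

### 2.4 Lower bounds

We first observe that linear time is impossible in the algebraic model.

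**Lemma 3.** *An algebraic computation tree that computes the optimal 1-sink cost in trees has depth $\Omega(n\log n)$. This also holds if the sink must lie on a given path.*

*Proof.* Given $r\in[0,2s]^s$, take a path $(u_0,\dots,u_s)$ with unit lengths. For each $i\ge1$, join a leaf to $u_i$ by an edge of length $2s+r_i-i$. Give supply $2s$ to $u_0$ and supply 1 to every other vertex.

The vertex $u_0$ holds half of the supply, so it minimizes $D$. By Claim 1(ii), the waiting part is at most $2s^2$ at $u_0$ and at least $2s^2$ at every other vertex. Hence $u_0$ is optimal.

Its jobs are $(i,1)$ and $(2s+r_i,1)$ for $1\le i\le s$. By Claim 1, $sum(u_0)=D(u_0)+s$ holds exactly when $|r_i-r_j|\ge1$ for all $i\ne j$. The set of such $r$ has $s!$ connected components. Ben-Or [5] proved that deciding a subset of $\mathbb R^s$ with $\nu$ components requires depth $\Omega(\log\nu)-O(s)$, which gives the lemma. ∎

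We now reduce from 2-OV. Let $a_0,\dots,a_{N-1}$ be the vectors, with $N\ge2$ and coordinates $0,\dots,m-1$. Two streams of evacuees will encode the vectors, and the position of the sink will decide which parts of the streams meet.

**Encoding of a pair of vectors:** Let
$$h=Nm,\qquad H=3h+m,\qquad P=2m+H+1.$$
For a vector $a$, let $U(a)=\{(2j+a[j],1)\mid 0\le j<m\}$. Define two job sets, called *cells*:
$$A(a)=U(a)\cup\{(2m,\,2h+m)\},\qquad B(a)=U(a)\cup\{(2m,\,h)\}.$$
Their amounts of work are $2(h+m)$ and $h+m$. Each cell alone is served within $[0,P]$.

**Claim 3.** *For any vectors $a$ and $b$, the set $A(a)\cup B(b)$ is served within $[0,P]$, and*
$$\Phi(A(a)\cup B(b))=\tfrac12(P-1)^2+\pi(a,b),$$
*where $\pi(a,b)=0$ if $a$ and $b$ are orthogonal, and $H\le\pi(a,b)\le H+2m$ otherwise.*

*Proof.* Suppose that $a$ and $b$ are orthogonal. For every $j$, one unit job of coordinate $j$ is released at time $2j$ and the other by time $2j+1$. Work $H$ is released at time $2m$. So the busy set is $[0,P-1]$.

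Otherwise, let $j$ be the first coordinate with $a[j]=b[j]=1$. The server works on $[0,2j]$ and then idles for one unit of time. For each $j'\ge j$, both jobs of coordinate $j'$ are available at time $2j'+1$. So the server works throughout $[2j+1,P]$. Compared with the first case, an amount $2m+H-2j$ is delayed by 1. ∎

Let $\Lambda=(N-1)P$, and write $J+t$ for $J$ with all release times increased by $t$. Define the *streams*
$$\mathcal A=\bigcup_{i=0}^{N-1}\bigl(A(a_i)+\Lambda+2iP\bigr),\qquad
\mathcal B=\bigcup_{i=0}^{2N-1}\bigl(B(a_{i\bmod N})+2iP\bigr).$$
Each has total work $2N(h+m)$, and all release times are less than $4NP$. For an integer $x$ with $0\le x<N$, let
$$\Psi_x=\Psi\bigl((\mathcal A+xP)\cup(\mathcal B+\Lambda-xP)\bigr).$$
By Claim 1(ii), $\Psi_x\le8N^2(h+m)^2<N^2P^2$.

**Lemma 4.** *The jobs defining $\Psi_x$ are served within $[0,5NP]$. In $O(Nm)$ time we can compute a number $K_0$ such that $\min_x\Psi_x\le K_0-1$ if an orthogonal pair exists, and $\min_x\Psi_x\ge K_0$ otherwise.*

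*Proof.* After the shifts, cell $i$ of $\mathcal A$ has offset $\Lambda-xP+2(i+x)P$, and cell $i'$ of $\mathcal B$ has offset $\Lambda-xP+2i'P$. So cell $i$ of $\mathcal A$ is aligned with cell $i+x$ of $\mathcal B$. Distinct offsets differ by at least $2P$, so groups with distinct offsets do not interact. All work ends by time $\Lambda+4NP\le5NP$.

Every $a_i$ occurs once among the aligned cells of $\mathcal B$ and once among the others. Therefore
$$\Psi_x=K'+\sum_{i=0}^{N-1}\pi\bigl(a_i,a_{(i+x)\bmod N}\bigr),\tag{2}$$
where
$$K'=\sum_{i=0}^{N-1}\Bigl(\tfrac12(P-1)^2-\rho(A(a_i))-\rho(B(a_i))+\Psi(B(a_i))\Bigr)$$
does not depend on $x$.

If there is no orthogonal pair, the sum in (2) is at least $NH$ for every $x$. If $a_i$ and $a_{i'}$ are orthogonal, take $x=(i'-i)\bmod N$. The sum is then at most $(N-1)(H+2m)\le NH-1$, since $H>2Nm$. Put $K_0=K'+NH$. ∎

**Construction of the network:** A sink between the two streams would receive them through different branches, and they would never meet. We must therefore draw the sink off the road, while keeping all $N$ positions equally attractive apart from $\Psi_x$.

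To *attach* a job set $J$ to a vertex $u$, add a path of $|J|$ new vertices starting from $u$, with zero lengths and zero supplies. For each $(r,w)\in J$, join a leaf of supply $w$ to its own vertex of this path by an edge of length $r$.

Let
$$G=5N^2P^2,\qquad o_x=1+2P\sum_{y=0}^{N-1}|x-y|\le G.$$
The network is built as follows, with all unspecified supplies equal to zero.

1. Take a path $(p_0,\dots,p_{N-1})$ whose edges have length $P$.
2. Attach $\mathcal A$ to $p_0$ and $\mathcal B$ to $p_{N-1}$.
3. Join a new vertex $q_x$ to each $p_x$ by an edge of length 0.
4. Join two leaves of supply $G$ to each $q_x$, by edges of lengths $4G(x+1)$ and $4G(x+1)+G-o_x$. We call these two leaves *selector $x$*.

The tree has $\Theta(Nm)$ vertices and maximum degree three. Every vertex is within two edges of the path formed by $p_0,\dots,p_{N-1}$ and the two attached paths.

**Lemma 5.** *The optimal cost is $K_1+\min_x\Psi_x$, where $K_1$ can be computed in $O(Nm)$ time.*

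*Proof.* The streams have equal supplies, so their contribution to $D(p_x)$ does not depend on $x$. The selectors contribute a constant plus $2GP\sum_y|x-y|$. Hence, for a constant $D_0$,
$$D(q_x)=D(p_x)=D_0+G(o_x-1).\tag{3}$$
By Claim 1(iii), the two jobs of selector $y$, taken alone, have waiting time $G^2+Go_y$ if they lie in one branch. Let $\Gamma=\sum_y(G^2+Go_y)$. We consider three cases for the sink $z$.

[Case 1] $z=q_x$. The leaves of selector $x$ lie in separate branches and contribute $G^2$ to the waiting part. All other supply lies in one branch. There, the streams are served within $[0,G]$, and selector $y$ is served within $[4G(y+1),\,4G(y+1)+3G]$. These intervals are disjoint, so (3) gives
$$sum(q_x)=D_0+G(o_x-1)+(\Gamma-Go_x)+\Psi_x=D_0+\Gamma-G+\Psi_x<D_0+\Gamma.$$

[Case 2] $z$ is a leaf of selector $x$. Moving to a leaf $z$ along an edge of length $l$ changes $D$ by $l(W-2w_z)$. Since $l\ge4G$ and $W\ge4G$, we get $D(z)\ge D_0+8G^2$. By Claim 1(ii), the other selectors make the waiting part at least $\Gamma-2G^2$. So $sum(z)>D_0+\Gamma$.

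[Case 3] $z$ is any other vertex. Then $z$ is at distance 0 from some $p_x$, or it is a leaf of supply at most $W/2$ adjacent to such a vertex. So $D(z)\ge D_0$. Each selector lies within one branch of $z$, and Claim 1(ii) gives $sum(z)\ge D_0+\Gamma$.

The optimum thus occurs in Case 1, and $K_1=D_0+\Gamma-G$. ∎

All numbers are polynomial in $Nm$. By Lemmas 1, 2, 4 and 5, an $O(n^{2-\varepsilon})$ time algorithm with $0<\varepsilon\le1$ would solve 2-OV in $O((Nm)^{2-\varepsilon})$ time. An algorithm that reports only the sink is enough, up to an additive $O(n\log n)$ for evaluating (1).

**Theorem 2.** *Under the 2-OV hypothesis, the minisum 1-sink location problem in dynamic tree networks with uniform capacity cannot be solved in $O(n^{2-\varepsilon})$ time for any $\varepsilon>0$. This holds even if the maximum degree is three, every vertex is within two edges of one path, and all lengths and supplies are positive integers bounded by a polynomial in $n$.*

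In these instances the optimal sink is adjacent to that path, whereas the best sink on the path can be found in $O(n\log n)$ time by Theorem 1.

### 2.5 Extension to paths with a single entrance

The linear time algorithm of [12] computes the costs of the two sides of a sink separately. We show that this separation is essential. In the *single-entrance problem*, the network is a path and the sink is a vertex $z$. All supply, including that of $z$, must pass through an entrance of capacity $c$ at $z$. As in Lemma 1, the cost is
$$\Phi(J_z(V))=D(z)+\Psi(J_z(V)).$$
One merge evaluates this cost, so the problem can be solved in $O(n^2)$ time.

For the lower bound, we use the notation of Section 2.4 and place the following vertices on a line.

1. For $0\le x<N$, place $p_x$ at $xP$ with supply 0.
2. Place supply $w$ at $-r-1$ for each $(r,w)\in\mathcal A$, and at $\Lambda+r+1$ for each $(r,w)\in\mathcal B$. These *stream vertices* are at distance between 1 and $4NP\le G/4$ from $[0,\Lambda]$.
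3. Place two *guard pairs*. The first has supply $G$ at $\Lambda+3G+1$ and supply 1 at $\Lambda-3G$. The second has supply $G$ at $-6G-1$ and supply 1 at $6G$.

The supplies on the two sides of $[0,\Lambda]$ are equal. So $D$ takes its minimum value $D^*$ throughout this interval.

[Case 1] $z=p_x$. Write $z=\Lambda+\eta$ with $\eta\le0$. The first guard pair gives the jobs $(3G+\eta,1)$ and $(3G+1-\eta,G)$, which do not interact. The second pair is symmetric. The streams, the first pair and the second pair are served within $[0,G]$, $[2G,5G]$ and $[5G,\infty)$, respectively. So the cost is $D^*+G^2+1+\Psi_x$.

[Case 2] $z$ is a stream vertex. Suppose that $z=\Lambda+\eta$ with $1\le\eta\le G/4$; on the left side we use the second pair instead. The unit job of the first pair is now released $2\eta-1$ after the large job, and it waits an additional $G-2\eta+1\ge G/2$. By Claim 1, the cost is at least $D^*+G^2+1+G/2$.

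[Case 3] $z$ belongs to a guard pair. Then $z$ lies at least $G$ beyond all stream vertices, in a region where $D$ grows with slope at least 1. By Claim 1(ii), the cost is at least $D^*+G+G^2+1$.

Since $\Psi_x<G/2$, the optimum is $D^*+G^2+1+\min_x\Psi_x$. The proof of Lemma 2 applies to this cost without change, so Lemma 4 gives the following.

**Theorem 3.** *The single-entrance problem, with uniform capacity and the sink at a vertex of a path, can be solved in $O(n^2)$ time. Under the 2-OV hypothesis, it cannot be solved in $O(n^{2-\varepsilon})$ time for any $\varepsilon>0$.*

## 3 Minisum $k$-sink location problem

In this section $k\ge2$. By Lemma 1, we consider only sinks at vertices.

### 3.1 Algorithm and time complexity

Applying Theorem 1 to every choice of $k-1$ edges takes $O(n^{k+1})$ time. We save almost a factor of $n$ by solving the case $k=2$ in nearly quadratic time.

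Fix a sink $s$, root $T$ at $s$, and let $T_v$ be the subtree rooted at $v$. For every $v\ne s$, we compute the cost of sending $V\setminus T_v$ to $s$. Removing $T_v$ changes only the branch $C$ of $s$ containing $v$. So it suffices to compute $\Phi(J_s(C\setminus T_v))$ for all $v\in C$.

We use the data structure of Claim 2 and a procedure $\mathrm{Solve}(u)$, which reports these values for all $v\in T_u$. On entry and on exit, the structure holds the jobs of $C\setminus T_u$. We start at the root of $C$ with an empty structure. Let $Q$ be the *heavy path* from $u$, which always continues to a child with a largest subtree.

1. Walk down $Q$. At each vertex $v$, report the current value. Then insert $v$ and the subtrees of its children outside $Q$. At the end, undo these insertions.
2. Insert the vertices of $Q$, process the list of subtrees hanging from $Q$, and undo the insertions.

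An empty list needs no work, and a list consisting of one subtree $T_{u'}$ is processed by calling $\mathrm{Solve}(u')$. A longer list is split into two halves. For each half, we insert all vertices of the other half, process the half recursively, and undo the insertions.

Apart from nested calls of Solve, $\mathrm{Solve}(u)$ inserts each vertex of $T_u$ $O(\log n)$ times. A nested call concerns a subtree of at most half the size. Hence there are $O(n\log^2n)$ insertions for each $s$, and the time over all $s$ is $O(n^2\log^3n)$.

For each edge and each of its two sides, we take the minimum over the sinks $s$ on that side. Adding the two minima and choosing the best edge solves the case $k=2$.

For larger $k$, enumerate all choices of $k-2$ deleted edges. For each resulting component, compute its optimal cost with one sink and, if it has an edge, with two sinks. Then choose the best component to receive two sinks. This takes $O(n^2\log^3n)$ time per choice.

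**Theorem 4.** *For $k\ge2$, the minisum $k$-sink location problem in a dynamic tree network with uniform capacity can be solved in $O(n^k\log^3n)$ time.*

### 3.2 Lower bound

We reduce from $k$-OV. Each sink will remove one vector from a common stream, and a long delay will occur in every coordinate from which no 0 was removed.

Let $a_1,\dots,a_N$ be the vectors, with coordinates $1,\dots,m$. By repeating vectors, we assume $N>k$. Let $z_j$ be the number of vectors with 0 in coordinate $j$. We assume $z_j\ge1$, since otherwise the answer is no.

**Construction of the network:** We redefine the parameters as
$$H=(Nm)^2,\qquad G=N(H+m)+mH,\qquad W=(2N+1)G,\qquad L=2W^2,$$
and let $t_j=(N+2j)H$ for $0\le j\le m$. Unspecified supplies are again zero.

1. Take a path $(p_1,\dots,p_N)$ and add a path $(p_i,q_i,q_i')$ for each $i$. All these edges have length 0.
2. Join one leaf of supply $G$ to each of $q_i$ and $q_i'$, by an edge of length $2iG$. These two leaves form *selector $i$*.
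3. Join a vertex $g_i$ of supply $H$ to $q_i'$ by an edge of length $L$. Attach to $g_i$ a set of $m$ unit jobs, one for each coordinate $j$: the job $(t_j,1)$ if $a_i[j]=0$, and the job $(t_0,1)$ otherwise. The vertex $g_i$ and this attachment form *cluster $i$*.
4. Attach the jobs $(L+t_j+z_j-1,\,H)$, $1\le j\le m$, to $p_1$. We call their leaves *detectors*.

The tree has $\Theta(Nm)$ vertices and maximum degree three. The clusters and detectors together have supply $G$, and the total supply is $W$.

For a set $I$ of $k-1$ indices and an index $x\notin I$, the *standard solution* $(I,x)$ deletes the edges $q_i'g_i$ for $i\in I$. Its sinks are $q_x$ and the vertices $g_i$ for $i\in I$. All clusters have supply $H+m$, so all standard solutions have the same distance part
$$D_1=D(p_1)-(k-1)(H+m)L.$$

**Lemma 6.** *In an optimal solution, $k-1$ sinks lie in distinct clusters, and each receives exactly the supply of its cluster. The remaining sink is $q_x$ or $q_x'$ for some $x$. The distance part is at least $D_1$.*

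**Lemma 7.** *Let*
$$K=D_1+(2N-1)G^2+\tfrac12\bigl((N-k)^2+1+m\bigr)H^2.$$
*The optimal cost is at most $K+H/2$ if $k$ orthogonal vectors exist, and at least $K+H$ otherwise.*

**Proof of Lemma 6:** Call an edge *long* if its length is at least $L$. Deleting the long edges leaves the following *zones*: one core of supply $2NG$, $N$ clusters of supply $H+m$, and $m$ detectors of supply $H$. Every long edge joins the core to another zone.

Let $F=G-(k-1)(H+m)$. In a standard solution, supply $F$ travels a distance of at most $L+W$, and the rest travels at most $W$. The waiting part is at most $W^2/2$. So the optimal cost is less than $L(F+1)$. Consequently, in an optimal solution,
$$\sum_v w_v\cdot(\text{number of long edges between $v$ and its sink})\le F,\tag{4}$$
since the left side is an integer.

All supply of a zone without a sink crosses a long edge. Since $2NG>H+m>H$, the zones without a sink have total supply at least $F$. Equality holds only if the sinks lie in the core and in $k-1$ distinct clusters. By (4), this must be the case. Moreover, no supply leaves a zone with a sink, and all other supply crosses exactly one long edge and so goes to the sink $s$ in the core.

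The vertex $g_i$ holds at least half of the supply of cluster $i$, so it minimizes the distance part of that cluster. Every core vertex is a selector leaf or is at distance 0 from $p_1$. Placing $s$ at a selector leaf instead of $p_1$ adds at least $2G\cdot2G$ to the distance part. Hence the distance part is at least $D_1$, and it is at least $D_1+4G^2$ if $s$ is a selector leaf.

A selector lying in one branch of $s$ has waiting time $2G^2$. If $s$ is a selector leaf, this applies to $N-1$ selectors. If $s$ is neither a selector leaf nor one of the vertices $q_x,q_x'$, it applies to all $N$. In both cases the cost is at least $D_1+2NG^2$.

Now let $s\in\{q_x,q_x'\}$. The two leaves of selector $x$ lie in different branches. Selector $i$ is served within $[2iG,2(i+1)G]$, before any supply from outside the core arrives. So the selectors contribute exactly $(2N-1)G^2$ to the waiting part. The remaining supply is $G$, and it contributes at most $G^2/2$. A standard solution therefore costs less than $D_1+2NG^2$, which excludes the other positions of $s$. ∎

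**Proof of Lemma 7:** Consider a solution of the form in Lemma 6, and let $I$ be the set of clusters containing a sink. Let $u$ be the number of coordinates in which all vectors $a_i$ with $i\in I\cup\{x\}$ are 1.

The detectors and the clusters outside $I\cup\{x\}$ lie in one branch of the core sink, which we call the *main branch*. If $x\notin I$, then cluster $x$ lies in another branch. In each branch, the vertices $g_i$ are served within $[L,L+t_0]$. The unit jobs released at $L+t_j$, together with detector $j$ if it is present, are served within $[L+t_j,\,L+t_j+2H]$. These intervals do not overlap, so we can add the following contributions to the waiting part.

(a) The selectors contribute $(2N-1)G^2$, as above.

(b) The vertices $g_i$ with $i\notin I$ contribute $((N-k)^2+1)H^2/2$ if $x\notin I$. If $x\in I$, they contribute $(N-k+1)^2H^2/2$, which is no smaller.

(c) For $j\ge1$, let $z_j'$ be the number of unit jobs released at $L+t_j$ in the main branch. By Claim 1(iii), they and detector $j$ contribute
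$$\tfrac12z_j'^2+\tfrac12H^2+H\max\{0,\,z_j'-z_j+1\}.$$
We have $z_j'\le z_j$, with equality for exactly $u$ coordinates. So the last two terms sum to $mH^2/2+uH$.

All other contributions are nonnegative, so the cost is at least $K+uH$. If no $k$ vectors are orthogonal, then $u\ge1$, and the optimal cost is at least $K+H$.

In a standard solution, the remaining contributions, including the terms $z_j'^2/2$, come from disjoint groups of unit jobs. There are $Nm$ unit jobs in all, so these contributions total at most $(Nm)^2/2=H/2$. If orthogonal vectors exist, choose $I\cup\{x\}$ to be $k$ distinct indices that include theirs. Then $u=0$, and the standard solution costs at most $K+H/2$. ∎

The construction takes $O(Nm)$ time, and its numbers are bounded by a polynomial in $Nm$ that does not depend on $k$. Lemma 2 makes them positive. So an $O(n^{k-\varepsilon})$ time algorithm with $0<\varepsilon<1$ would solve $k$-OV in $O((Nm)^{k-\varepsilon})$ time.

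Also, given a graph, let $a_i[j]=0$ exactly when vertex $j$ equals or is adjacent to vertex $i$. Then $k$ orthogonal vectors correspond to a dominating set of size at most $k$. Deciding whether such a set exists is W[2]-complete with parameter $k$ [8].

**Theorem 5.** *For every fixed $k\ge2$, under the $k$-OV hypothesis, the minisum $k$-sink location problem in dynamic tree networks with uniform capacity cannot be solved in $O(n^{k-\varepsilon})$ time for any $\varepsilon>0$. Independently of this hypothesis, the problem is W[2]-hard with parameter $k$. Both statements hold for trees of maximum degree three with polynomially bounded positive integer lengths and supplies.*

## 4 Conclusion

We studied the minisum $k$-sink location problem in dynamic tree networks with uniform capacity, where each sink serves a subtree. For fixed $k$, it can be solved in $n^{\max\{2,k\}}$ time up to logarithmic factors, and this exponent is optimal under the corresponding Orthogonal Vectors hypothesis. Under these hypotheses, the path bounds of [12] cannot be extended to trees, already for one sink.

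These lower bounds are conditional, and our only unconditional bound is the $\Omega(n\log n)$ of Lemma 3. None of them restricts algorithms for paths in the original model of [12].

Two questions remain. The first is whether one sink can be located in nearly linear time when every vertex is within one edge of a path. The second is whether the exponent $\max\{2,k\}$ can be attained with general capacities.

## References

1. A. Abboud, A. Backurs, V. Vassilevska Williams. Tight hardness results for LCS and other sequence similarity measures. FOCS 2015.
2. J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
3. R. Belmonte, Y. Higashikawa, N. Katoh, Y. Okamoto. Polynomial-time approximability of the $k$-sink location problem. arXiv:1503.02835.
4. R. Benkoczi, B. Bhattacharya, Y. Higashikawa, T. Kameda, N. Katoh. Minsum $k$-sink problem on path networks. arXiv:1810.10631.
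5. M. Ben-Or. Lower bounds for algebraic computation trees. STOC 1983.
6. K. Bringmann, M. Künnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. FOCS 2015.
7. D. Chen, M. J. Golin. Minmax centered $k$-partitioning of trees and applications to sink evacuation with dynamic confluent flows. arXiv:1803.09289.
8. R. G. Downey, M. R. Fellows. *Parameterized Complexity*. Springer, 1999.
9. L. R. Ford, D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research* 6, 1958.
10. J. Gao, R. Impagliazzo, A. Kolokolova, R. Williams. Completeness for first-order properties on sparse structures with algorithmic applications. SODA 2017.
11. A. J. Goldman. Optimal center location in simple networks. *Transportation Science* 5, 1971.
12. Y. Higashikawa, M. J. Golin, N. Katoh. Improved algorithms for multiple sink location problems in dynamic path networks. arXiv:1405.5613.
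13. Y. Higashikawa, M. J. Golin, N. Katoh. Minimax regret sink location problem in dynamic tree networks with uniform capacity. *Journal of Graph Algorithms and Applications* 18(4), 2014.
14. Y. Higashikawa, N. Katoh, J. Teruyama, K. Watase. Almost linear time algorithms for minsum $k$-sink problems on dynamic flow path networks. arXiv:2010.05729.
15. N. Kamiyama, N. Katoh, A. Takizawa. An efficient algorithm for evacuation problem in dynamic network flows with uniform arc capacity. *IEICE Transactions* E89-D(8), 2006.
16. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.
17. A. Tamir. An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. *Operations Research Letters* 19, 1996.
18. R. E. Tarjan. *Data Structures and Network Algorithms*. SIAM, 1983.
19. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.
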